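# TAME MIXED CONSTRAINTS IN OPTIMAL CONTROL: A MAXIMUM PRINCIPLE AWAY FROM GLANCING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for optimal control problems with semialgebraic, or globally subanalytic, data. The mixed constraint is any such set with closed sections, and either the controls are locally bounded or the cost is superlinear. No rank, Lipschitz or convexity hypothesis is placed on the constraint. We first show that the bounded slope condition of Clarke and de Pinho holds automatically in the directions tangent to a finite stratification of time-state space, with a constant that stays bounded near the singular strata. On any compact interval free of *glancing times*, we then obtain a bounded costate, tangent to the strata, and multipliers that are nontrivial at every instant. They satisfy the Euler inclusion, the Weierstrass condition for the controls tangent to the current stratum, and a junction condition. The trajectory may change stratum infinitely often, at junctions of any codimension. The glancing times form a closed, nowhere dense set, which is empty for autonomous problems whose nonempty velocity sets contain a ball about the origin, locally uniformly. An example shows that they cannot be disregarded.

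**Key words.** optimal control, maximum principle, nonregular mixed constraints, subanalytic sets, Lipschitz stratification

**AMS subject classifications.** 49K15, 49K21, 32B20

## 1. Introduction.

This article concerns control problems in which time, state and control are tied together by a constraint $(t,x(t),u(t))\in S$. Clarke and de Pinho [11], building on [10], showed that the rank and Mangasarian–Fromovitz hypotheses of the classical theory are instances of one geometric requirement, the *bounded slope condition*. It asks that every normal $(\alpha,\beta)$ to the constraint set, with $\alpha$ its state component and $\beta$ its control component, satisfy $|\alpha|\le k|\beta|$.

This forces the control set to depend on the state in a Lipschitz manner. It excludes pure state constraints, and it typically fails for equations that lose rank, for differential-algebraic systems of higher index, and for discontinuous dynamics. These situations have been studied by separate methods. We ask what remains of the maximum principle when they are all allowed at once, and $S$ is only known to be *tame*, for example semialgebraic.

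The answer has two parts. Theorem 2.1 says that the bounded slope condition can fail only across the strata of a finite stratification determined by the data. There are finitely many Lipschitz vector fields, spanning the tangent space of every stratum, along which it holds uniformly.

Theorem 2.3 says that this tangential condition suffices for a maximum principle, provided the trajectory has no glancing time. Roughly speaking, a time is glancing if the trajectory meets a smaller stratum there and the Hamiltonian vanishes on a normal to that stratum. The costate may jump, but its pairings with the vector fields are absolutely continuous. No assumption is made on the set of times at which the trajectory changes stratum.

Section 3 gives the adjoint equation in explicit multiplier form, and Section 4 describes cases without glancing times. Section 5 compares the results with earlier work and states their limitations. The main proofs occupy Sections 6 and 7.

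We use the notation of [12]. The proximal, limiting and Clarke normal cones are $N^P$, $N^L$ and $N^C$. The limiting subdifferential is $\partial_L$, and the generalized gradient of $g$ is $\partial_Cg$, with support function $g^\circ$.

A set is *tame* if it is globally subanalytic, and a function is tame if its graph is. Semialgebraic sets and compact subanalytic sets are tame. The class is stable under Boolean operations, projections and closure, and closure preserves dimension. A tame set has finitely many components, and a finite Whitney stratification into analytic manifolds [16, 17]. We also use the following fact [16, Chapter 6, §2]:

**(T)** If $M$ is tame and $\Gamma\subset M\times\mathbb R^d$ is tame with closed fibres, then, after a tame set of smaller dimension is removed from $M$, the set $\Gamma$ is closed in $M\times\mathbb R^d$.

## 2. Two theorems on tame constraints.

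Put $N=n+1$ and write $z=(t,x)\in\mathbb R^N$. Given $S\subset\mathbb R^N\times\mathbb R^m$, with sections $S(z)=\{u:(z,u)\in S\}$, we consider

$$
(P)\quad\left\{\begin{array}{l}
\text{Minimize } J(x,u):=\ell(x(a),x(b))+\int_a^b\Lambda(t,x(t),u(t))\,dt\\
\text{subject to}\\
x'(t)=f(t,x(t),u(t)),\quad u(t)\in S(t,x(t))\quad\text{a.e.},\\
(x(a),x(b))\in E.
\end{array}\right.
$$

The following *basic hypotheses* are assumed throughout. The set $E$ and the sections $S(z)$ are closed, $\ell$ is locally Lipschitz, and $f,\Lambda$ are $C^1$ on $\mathbb R^N\times\mathbb R^m$. Moreover, uniformly for $z$ in compact sets,

$$
\frac{\Lambda(z,u)}{1+|f(z,u)|}\to+\infty\quad\text{as } |u|\to\infty,\ u\in S(z). \tag{2.1}
$$

This is vacuous when $S(\cdot)$ is locally bounded. The set $S$ itself need not be closed. Hence locally bounded $f,\Lambda$ that are continuous only in $u$ can be accommodated, by treating their values as additional controls and placing their graphs in $S$.

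A process $(x,u)$ is admissible if $x$ is absolutely continuous, $u$ is measurable, the constraints hold and the cost integrand is summable. An admissible $(x_*,u_*)$ is a *local minimum* if it minimizes $J$ among the admissible processes with $x$ in some $W^{1,1}$ neighborhood of $x_*$. We write $z_*(t)=(t,x_*(t))$.

**Stratifications and frames.** A *stratification* is a finite partition of $\mathbb R^N$ into connected embedded $C^\infty$ submanifolds, the strata. We denote by $T_z$ the tangent space at $z$ to the stratum containing $z$, and by $\Pi_z$ the orthogonal projection onto it.

A *frame* is a finite family $X_1,\dots,X_L$ of locally Lipschitz vector fields on $\mathbb R^N$, smooth on each stratum, such that

$$
\operatorname{span}\{X_1(z),\dots,X_L(z)\}=T_z\qquad\forall z\in\mathbb R^N.
$$

We write $X(z)$ for the matrix with these columns.

For a submanifold $M$ and $z\in M$, the *tangential controls* and their graph are

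$$
U_M(z):=\{u\in S(z):(1,f(z,u))\in T_zM\},\qquad S_M:=\{(z,u):z\in M,\ u\in U_M(z)\}.
$$

An arc is tangent to $M$ at almost every time at which it lies in $M$. Thus every admissible process uses only tangential controls, almost everywhere.

To include unbounded controls we compactify. Let $\nu:=|(1,f,\Lambda)|$ and

$$
\chi(z,u):=\Big(\frac{(1,f)}{\nu},\ \frac{\Lambda}{\nu},\ \frac{(u,1)}{1+|u|^2}\Big)\in\mathbb R^N\times\mathbb R\times\mathbb R^{m+1}=:\mathbb R^d.
$$

Points of $\mathbb R^d$ are written $\omega=(w,c,\kappa)$. We set

$$
\Omega_M(z):=\operatorname{cl}\chi(z,U_M(z)),\qquad \Gamma_M:=\{(z,\omega):z\in M,\ \omega\in\Omega_M(z)\}.
$$

By (2.1), the closure adds at most the point $\omega_\infty=(0,1,0)$. Every $\omega\in\Omega_M(z)$ satisfies $|(w,c)|=1$, $|\omega|\le2$ and $w\in T_zM$. When $M$ is the stratum containing $z$, we write $U(z)$ and $\Omega(z)$.

The *tangential bounded slope condition* for a stratification and a frame is the following.

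**TBS:** There is a locally bounded function $k$ on $\mathbb R^N$ such that, for each stratum $M$, the set $\Gamma_M$ is closed in $M\times\mathbb R^d$ and

$$
(z,\omega)\in\Gamma_M,\ (\alpha,\beta)\in N^P_{\Gamma_M}(z,\omega)\implies |X(z)^T\alpha|\le k(z)|\beta|.
$$

If $S(\cdot)$ is locally bounded, it suffices to verify this with $S_M$ in place of $\Gamma_M$. The strength of TBS is that $k$ remains bounded, and $X$ remains Lipschitz, as $z$ approaches smaller strata.

**THEOREM 2.1.** *If $S,f,\Lambda$ are tame, there exist a stratification with tame strata and a frame for which* TBS *holds. If these data do not depend on $t$, the strata can be taken of the form $\mathbb R\times M$, with $\partial/\partial t$ in the frame.*

We next define the exceptional times. Set

$$
\mathcal H(z,P):=\max\{\langle P,w\rangle:(w,c,\kappa)\in\Omega(z)\}=\sup_{u\in U(z)}\frac{\langle P,(1,f(z,u))\rangle}{\nu(z,u)},
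$$

with the value $-\infty$ if $U(z)$ is empty.

**DEFINITION 2.2.** *A time $t_0\in[a,b]$ is* glancing *for $x_*$ if there exist $t_j\to t_0$ in $[a,b]$ and unit vectors $P_j\in T_{z_*(t_j)}$ such that*

$$
\Pi_{z_*(t_0)}P_j\to0\qquad\text{and}\qquad \mathcal H(z_*(t_j),P_j)\to0 .
$$

Let $M_a,M_b$ be the strata containing $z_*(a),z_*(b)$. We regard $\ell$ as a function of two points of $\mathbb R^N$, and put

$$
\hat E:=\{((a,x_0),(b,x_1)):(x_0,x_1)\in E\}\cap(\operatorname{cl}M_a\times\operatorname{cl}M_b).
$$

The next theorem does not require tameness.

**THEOREM 2.3.** *Let* TBS *hold, and let $(x_*,u_*)$ be a local minimum for $(P)$ with no glancing time. Then there exist $\lambda_0\in\{0,1\}$ and a bounded function $P=(-h,p):[a,b]\to\mathbb R\times\mathbb R^n$, with $P(t)\in T_{z_*(t)}$ for all $t$, satisfying the* **nontriviality condition**

$$
(\lambda_0,P(t))\ne0\quad\forall t\in[a,b],
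$$

*the* **junction condition**

$$
t\mapsto X(z_*(t))^TP(t)\ \text{ is absolutely continuous on }[a,b],
$$

*the* **transversality condition**

$$
(P(a),-P(b))\in\lambda_0\partial_L\ell(z_*(a),z_*(b))+N^L_{\hat E}(z_*(a),z_*(b)),
$$

*the* **Euler inclusion***, for each stratum $M$ and almost every $t$ in $I_M:=\{t:z_*(t)\in M\}$:*

$$
(-P'(t),0)\in\nabla_{z,u}\{\langle p(t),f\rangle-\lambda_0\Lambda\}(z_*(t),u_*(t))-N^C_{S_M}(z_*(t),u_*(t)),
$$

*and the* **Weierstrass condition***, for almost every $t$:*

$$
\langle p(t),f(z_*(t),u)\rangle-\lambda_0\Lambda(z_*(t),u)\le h(t)\quad\forall u\in U(z_*(t)),
$$

*with equality at $u=u_*(t)$.*

Here $P'$ is the derivative relative to $I_M$. It exists almost everywhere on $I_M$, because $P$ is locally a smooth function of $z_*$ and $X(z_*)^TP$ there.

Since $P$ is bounded, the junction condition implies

$$
\lim_{t\to t_0}\Pi_{z_*(t_0)}P(t)=P(t_0)\qquad\forall t_0\in[a,b].
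$$

At a stationary smooth interface this is Snell's law: the Hamiltonian and the tangential momentum are continuous. The junction condition also rules out a singular contribution to $X^TP$ from a Cantor set of contact times.

**COROLLARY 2.4.** *Let $S,f,\Lambda$ be tame, and fix a stratification and frame as in Theorem 2.1. For any $a,b,E,\ell$ and any local minimum, the set $G$ of glancing times is closed and nowhere dense. On each compact interval disjoint from $G$, there are multipliers satisfying the conclusions of Theorem 2.3 other than transversality.*

*Proof.* The set $G$ consists of the times at which the function

$$
t\mapsto\inf\{|X(z_*(t))^TP|+|\mathcal H(z_*(t),P)|:P\in T_{z_*(t)},\ |P|=1\} \tag{2.2}
$$

has lower limit zero, so it is closed. An interior point of $I_M$ is not glancing, since $\Pi_z$ is continuous on $M$. The finitely many sets $I_M$ are locally closed, so their boundaries are nowhere dense. Finally, the restriction of a local minimum to a subinterval is a local minimum for the problem with fixed endpoints, to which Theorem 2.3 applies. □

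## 3. Explicit multipliers and differential-algebraic systems.

When $S$ is defined by equations and inequalities whose gradients degenerate, multipliers for the defining functions need not exist. For tame data they exist for other functions, which always satisfy the classical rank condition.

**PROPOSITION 3.1.** *For tame $S,f,\Lambda$, the stratification of Theorem 2.1 can be chosen so that each $S_M$ is a finite disjoint union of analytic manifolds $\Sigma$ with these properties:*

1. *The projection $\Sigma\to M$ is a submersion.*
2. *At each point of $\Sigma$, the cone $N^C_{S_M}$ is orthogonal to $\Sigma$.*

*For this choice, the Euler inclusion of Theorem 2.3 holds with $N^L_{S_M}$ in place of $N^C_{S_M}$.*

*Proof.* At each stage of the construction in Section 6, we are free to remove a closed tame set of smaller dimension from the current manifold $M$. Take a Whitney stratification of $S_M$, and remove the closure of the critical values of the projections of its strata. Sard's theorem allows this, and property 1 follows.

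A proximal normal is orthogonal to the stratum through its base point. Whitney's condition (a) preserves this in the limit, which gives property 2, as in [7].

Let $(\alpha,\beta)\in N^C_{S_M}$ be the normal in the Euler inclusion at time $t$. By the Weierstrass condition, $(0,\beta)$ is a limiting normal to $S_M\cap(\{z_*(t)\}\times\mathbb R^m)$. Properties 1 and 2 show that a normal $(\alpha'',0)$ to $S_M$ has $\alpha''\perp T_{z_*(t)}$. The intersection rule therefore applies in the manifold $M\times\mathbb R^m$, and gives $(\alpha',\beta)\in N^L_{S_M}$ for some $\alpha'$.

Both normals are orthogonal to $\Sigma$, so $\alpha-\alpha'\perp T_{z_*(t)}$. Adding a vector normal to $M$ leaves $N^L_{S_M}$ unchanged. Hence $(\alpha,\beta)\in N^L_{S_M}$. □

Locally we may write $M=\{g=0\}$ and $\Sigma=\{g=0,\ \phi=0\}$, with $Dg$ and $D_u\phi$ surjective. At almost every time at which the process lies in this part of $\Sigma$, there are then unique vectors $\lambda(t),\mu(t)$ with

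$$
(-P'(t),0)=\nabla_{z,u}\{\langle p(t),f\rangle-\lambda_0\Lambda-\langle\lambda(t),\phi\rangle-\langle\mu(t),g\rangle\}(z_*(t),u_*(t)).
$$

A tame implicit system $F(t,x,u,x')=0$, with or without inequality and complementarity constraints, is put in the form $(P)$ by treating $x'$ as a control. Passing from $S(z)$ to $U(z)$ adds its hidden constraints. Under the basic hypotheses, Corollary 2.4 applies whatever the index of the system, and the index may vary from point to point.

## 4. Problems without glancing times.

A trajectory contained in one stratum has no glancing time, and then $P$ is absolutely continuous. In particular, suppose that $S$ is closed, has locally bounded sections, and satisfies the usual bounded slope condition with respect to $(t,x)$. The single stratum $\mathbb R^N$ with the coordinate fields satisfies TBS, and Theorem 2.3 gives the conclusions of [11, Theorem 2.1] for this case.

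Suppose next that $z_*(t_0)$ lies on a stratum $M$ of codimension one, with unit normal $\mathbf n$ there. Since $\mathcal H(z,\cdot)$ is 1-Lipschitz when finite, $t_0$ is not glancing if $|\mathcal H(z,\pm\mathbf n)|$ is bounded away from zero for nearby $z\notin M$. With bounded controls, this holds when, on each side of $M$, either all velocities are uniformly transversal in one direction, or uniformly transversal velocities are available in both directions. Transversal crossing and attractive sliding are of this type.

As an illustration, take

$$
x_1'=u_2,\qquad x_2'=u_1,\qquad u_1^3=x_1,\qquad |u_2|\le1 .
$$

The rank condition and the bounded slope condition both fail at $x_1=0$. Stratify by the sign of $x_1$, and take the frame $\partial_t,\ \partial_{x_2},\ x_1\partial_{x_1}$. Then TBS holds, because $x_1\partial_{x_1}(x_1^{1/3})$ is locally bounded. No trajectory has a glancing time, so Theorem 2.3 applies to every local minimum.

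The following global result places no restriction on the singularities of $S$.

**COROLLARY 4.1.** *Let $S,f,\Lambda$ be tame and independent of $t$. Suppose that for each compact set of states there are $\varrho,K>0$ such that, for every $x$ in it with $S(x)\neq\emptyset$,*

$$
\{v:|v|\le\varrho\}\subset\{f(x,u):u\in S(x),\ |u|\le K\}.
$$

*Then, for the product stratification of Theorem 2.1, every local minimum satisfies all the conclusions of Theorem 2.3 on $[a,b]$, with $h$ constant.*

*Proof.* Suppose that $P_j=(-h_j,p_j)$ is as in Definition 2.2. Since $\partial/\partial t$ is tangent to every stratum, $h_j\to0$ and $|p_j|\to1$. Choose bounded $u_j\in S(x_*(t_j))$ with velocity $\varrho p_j$. These controls are tangential, so

$$
\mathcal H(z_*(t_j),P_j)\ge\frac{\varrho|p_j|^2-h_j}{\nu(z_*(t_j),u_j)} .
$$

The right side has positive lower limit, a contradiction. Thus Theorem 2.3 applies. The junction condition makes $h$ absolutely continuous, and the Euler inclusion gives $h'=0$. □

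## 5. Relation to the literature.

Li and Ye [20, 21] weakened the constraint qualifications of [11] by means of calmness, while retaining pseudo-Lipschitz dependence on the state. Boccia, de Pinho and Vinter [6] combined regular mixed constraints with pure state constraints. Implicit systems were studied by Devdariani and Ledyaev [14].

For nonregular constraints, the theory of Dubovitskii and Milyutin [22, 15] treats inequalities together with equalities of full rank, and places measures in the adjoint equation. Becerril and de Pinho [5] use finitely additive measures. Becerril and Cortez [4] show that such conditions can hold trivially for every admissible process, and give nondegeneracy criteria for one inequality. Theorem 2.3 allows equalities to lose rank, and its nontriviality condition holds at each instant for the cost multiplier and the tangential costate alone.

For discontinuous dynamics, the maximum principles of [19, 1] assume a locally finite number of switchings. Tangential dynamics on strata were used in [8, 3]. In Hamilton–Jacobi theory, Barles and Chasseigne [2] assume regularity in the directions tangent to a stratification, together with normal controllability. These hypotheses are the closest analogues of TBS and of the absence of glancing.

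Several ideas used here come from elsewhere. Daniilidis and Pang [13] showed that semialgebraic multifunctions are locally Lipschitz off a set of smaller dimension; Theorem 2.1 supplies an estimate that is uniform up to such a set. Its proof rests on the Lipschitz stratifications of Mostowski [23] and Parusiński [25, 26], where derivatives of scalar functions along stratified fields are already estimated. The successive imposition of tangency is the geometric reduction of differential-algebraic equations [27]. Keeping only the tangential part of a covector, and the word "glancing", are borrowed from the propagation of singularities at boundaries; see [28]. Our use of Ekeland's principle follows Clarke [9], and the change of time is a device of the Dubovitskii–Milyutin school.

The results have limitations. They assert nothing across glancing times, which typically include junctions with state constraints of higher order, and we do not claim that $G$ has measure zero. They give no sign condition on the multiplier of an active pure state constraint. The stratification is not canonical, and a coarser one, when available, gives stronger conclusions. Finally, the measurable dependence on $t$ and the radius function of [11] are not covered.

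**Two examples.** The Weierstrass condition cannot be extended to all of $S(z)$. Take $n=m=1$, $f=u$, $\Lambda=-u^2$, with the constraints $x=0$ and $u\in\{-1,0,1\}$. The only admissible process is $(0,0)$. Maximality over all three control values would give $\lambda_0\pm p\le0$, and hence $\lambda_0=p=h=0$.

Nor can glancing times be allowed in Theorem 2.3. On $[0,1]$, minimize $-\int_0^1u_2\,dt$ subject to

$$
x'=2tu_1,\qquad |u_1|\le1,\qquad u_2^2\le x,\qquad x(0)=0 .
$$

Since $x(t)\le t^2$, the process $x_*=t^2$, $u_*=(1,t)$ is optimal. Take as strata the half-planes $\{\pm x>0\}$, the half-axes $\{x=0,\ \pm t>0\}$ and the origin. The frame $t\partial_t,\ x\partial_t,\ x\partial_x$ satisfies TBS.

The conclusions of Theorem 2.3 would give $p(1)=0$ and $h(1)=\lambda_0$, so $\lambda_0=1$. The Euler inclusion would then give $p'=-1/(2t)$, and $p$ would be unbounded. The time $0$ is glancing, as the choice $P_j=(0,1)$ shows.

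## 6. Proof of Theorem 2.1.

We use Parusiński's existence theorem [26] (see also [24]), with Lipschitz stratifications characterized by extension of vector fields as in [25, Proposition 1.5].

**THEOREM 6.1.** *Let $W$ be a compact tame set, and let finitely many compact tame subsets of it be given. There are compact tame sets $\emptyset=W^{-1}\subset W^0\subset W^1\subset\cdots$, with $W^i=W$ for $i\ge\dim W$, such that:*

1. *Each $W^i\setminus W^{i-1}$ is empty or a $C^1$ submanifold of dimension $i$. The components of these manifolds are called strata, and each given subset is a union of strata.*
2. *If $W^{i-1}\subset A\subset W^i$, every Lipschitz vector field on $A$ tangent to the strata extends to such a field on $W^i$.*

We need two elementary lemmas.

**LEMMA 6.2.** *Let a closed set $W$ be partitioned into finitely many embedded $C^1$ submanifolds. A Lipschitz vector field on $W$ tangent to each of them has a complete flow, which preserves each of them.*

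*Proof.* Extend the field to a Lipschitz field on the ambient space. Local existence in the submanifolds and uniqueness in the ambient space show that a trajectory spends an open set of times in each submanifold. The union of these sets is closed, because $W$ is closed. The result follows from the connectedness of $\mathbb R$. □

**LEMMA 6.3.** *Let $M$ be a smooth submanifold that is relatively open in a compact set $W$. Let $V$ be a Lipschitz field on $W$, tangent to $M$ on $M$. Then $V$ can be uniformly approximated by Lipschitz fields that equal $V$ off $M$ and are smooth and tangent on $M$.*

*Proof.* Let $K$ be the Lipschitz constant of $V$, and let $\Pi$ be the projection onto the tangent spaces of $M$. Choose a positive continuous function $\varrho$ on $M$, as small as desired, with $\varrho|D\Pi|\le1$. We also require that each $z'\in W$ with $|z'-z|<\varrho(z)$ be joined to $z$ by a path in $M$ of length at most $2|z'-z|$. Put $\varrho=0$ off $M$.

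Mollify a Lipschitz extension of $V$, and patch the mollifications by a partition of unity on $M$. This gives a smooth $V_1$ on $M$ with $|V_1-V|\le\varrho$ and $|DV_1|\le K+1$. Define $\tilde V=\Pi V_1$ on $M$ and $\tilde V=V$ elsewhere. Then $|\tilde V-V|\le\varrho$.

Differentiating $\Pi V=V$ gives $|(D\Pi)V|\le K$ almost everywhere on $M$, hence everywhere by continuity. Thus $|D\tilde V|\le2K+2$ on $M$. This gives a Lipschitz estimate when $|z-z'|<\max\{\varrho(z),\varrho(z')\}$. For all other pairs,

$$
|\tilde V(z)-\tilde V(z')|\le K|z-z'|+\varrho(z)+\varrho(z')\le(K+2)|z-z'|.\qquad\square
$$

**The strata.** The semialgebraic diffeomorphism $z\mapsto z/\sqrt{1+|z|^2}$ identifies $\mathbb R^N$ with the interior of the closed unit ball $B$. We work on $B$, with empty control sets on its boundary. Every tame submanifold $M\subset B$ then carries a bounded tame set $\Gamma_M$, whose fibre at $z$ is closed and depends only on $z$ and $T_zM$.

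We attach to each manifold a cone over its control sets. A Lipschitz flow on the cone will move the controls at bounded speed. Since new strata bring new tangential controls, the construction proceeds by descending dimension.

We define compact tame sets $Z_j\subset\mathbb R^{N_j}$ of dimension at most $j$, starting from $Z_N=B$ and $N_N=N$. Each Euclidean space is embedded in the next by appending zeros. Put $Y_j:=Z_j\cap\mathbb R^N$.

Given $Z_j$, use (T) to choose a compact tame $D_j\subset Y_j$ of dimension less than $j$ such that $M:=Y_j\setminus D_j$ is empty or an analytic $j$-manifold, and $\Gamma_M$ is closed in $M\times\mathbb R^d$. Any larger compact tame subset of dimension less than $j$ would serve equally well. Set

$$
C_j:=\{(z,\varrho\omega,\varrho):(z,\omega)\in\operatorname{cl}\Gamma_M,\ 0\le\varrho\le1\}\subset\mathbb R^{N_j}\times\mathbb R^{d+1}=:\mathbb R^{N_{j-1}} .
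$$

Apply Theorem 6.1 to $W_j:=Z_j\cup C_j$. As given subsets take $Z_j,C_j,Y_j,D_j$ and, if $j<N$, the sets $W_{j+1}^i$ with $i\le j$. Then define

$$
Z_{j-1}:=W_j^{j-1}.
$$

We have $W_j\cap\mathbb R^N=Y_j$, and so $D_j\subset Y_{j-1}\subset Y_j$. The sets $M_j:=Y_j\setminus Y_{j-1}$ partition $B$ and have the following properties:

- $M_j$ is open in $M$, so it is an analytic $j$-manifold, if nonempty. Over $M_j$, the sets $\operatorname{cl}\Gamma_M$ and $\Gamma_{M_j}$ coincide.
- $M_j$ is a union of $j$-dimensional strata of $W_j$, so it is open in $W_j^j$.
- For $j<N$, each stratum of $W_j$ contained in $Z_j$ lies in a stratum of $W_{j+1}$.

Our strata are the components of the sets $M_j\cap\operatorname{int}B$.

**The vector fields.** Fix $z_0\in M_j$ and $v\in T_{z_0}M_j$. Start with the field equal to $0$ on $W_j^{j-1}$ and to $v$ at $z_0$. Extend it to $W_j^j$ by Theorem 6.1, smooth it on $M_j$ by Lemma 6.3, and extend it through the remaining sets $W_j^i$. We obtain a Lipschitz field $V_j$ on $W_j$, tangent to the strata, with $V_j(z_0)$ as close to $v$ as we wish.

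If $j<N$, the restriction of $V_j$ to $Z_j=W_{j+1}^j$ is tangent to the strata of $W_{j+1}$. We extend it in the same way to a field $V_{j+1}$ on $W_{j+1}$, smooth on $M_{j+1}$, and continue up to $V_N$.

The field $V:=V_N|_B$ is Lipschitz, and it is smooth and tangent on each $M_i$. It vanishes on $Y_{j-1}$, and agrees with $V_i$ on $Y_i$ for $i\ge j$. We claim that, for some constant $k_V$ and every $i$,

$$
(\alpha,\beta)\in N^P_{\Gamma_{M_i}}(z,\omega)\implies|\langle\alpha,V(z)\rangle|\le k_V|\beta|. \tag{6.1}
$$

Only $i\ge j$ needs proof. Let $K$ be a Lipschitz constant of $V_i$. By Lemma 6.2, its flow preserves $M_i$ and $C_i\setminus Y_i$. For $0<\epsilon\le1$, the trajectory from $(z,\epsilon\omega,\epsilon)$ therefore has the form

$$
\big(z_\epsilon(\tau),\ \varrho(\tau)\omega_\epsilon(\tau),\ \varrho(\tau)\big),\qquad \varrho(\tau)>0,
$$

where $(z_\epsilon(\tau),\omega_\epsilon(\tau))$ belongs to the set $\operatorname{cl}\Gamma_M$ used to define $C_i$.

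The last $d+1$ components of $V_i$ vanish at $(z_\epsilon(\tau),0,0)\in Y_i$. Along the trajectory they are consequently bounded by $3K\varrho(\tau)$. Hence

$$
|\omega_\epsilon'|\le\frac{|(\varrho\omega_\epsilon)'|+|\omega_\epsilon||\varrho'|}{\varrho}\le9K .
$$

As $\epsilon\to0$, the point $z_\epsilon(\tau)$ tends to the point $z(\tau)\in M_i$ of the trajectory of $V$ from $z$. A cluster point $\omega(\tau)$ of $\omega_\epsilon(\tau)$ satisfies

$$
(z(\tau),\omega(\tau))\in\Gamma_{M_i},\qquad|\omega(\tau)-\omega|\le9K|\tau| .
$$

Insert this pair in the proximal normal inequality, divide by $|\tau|$, and let $\tau\to0$ from either side. This gives (6.1) on $M_i$ with constant $9K$, and proves the claim.

**A finite frame.** Let $\mathcal X$ be the linear space of Lipschitz fields on $B$ that are smooth and tangent on each $M_i$ and satisfy (6.1) for some constant. We have shown that its values span every tangent space.

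The space $\mathcal X$ is stable under multiplication by smooth functions. Also, any sequence in $\mathcal X$, multiplied by sufficiently small positive coefficients, has its sum in $\mathcal X$. Indeed, we need only make countably many seminorms summable: the Lipschitz norm, the best constant in (6.1), and the $C^l$ norms on compact sets exhausting the $M_i$.

Cover $M_j$ by open subsets of $\mathbb R^N$, on each of which $j$ members of $\mathcal X$ span the tangent spaces of $M_j$. By dimension theory, this cover has an open refinement made of $N+1$ countable families, each consisting of pairwise disjoint sets. Multiply the fields assigned to each set by a smooth function that is positive exactly on that set. Then sum within each family, with small positive coefficients.

This produces $j(N+1)$ members of $\mathcal X$ spanning the tangent space at every point of $M_j$. Collecting them for all $j$ and returning to $\mathbb R^N$, we obtain a frame satisfying TBS.

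If the data do not depend on $t$, carry out the construction in $\mathbb R^n$, attaching to $M\subset\mathbb R^n$ the fibres $\Omega_{\mathbb R\times M}$. Normals to $\Gamma_{\mathbb R\times M}$ have zero time component, so $\partial/\partial t$ may be added to the frame. □

## 7. Proof of Theorem 2.3.

We vary the trajectory by the flows of the frame, so that each of its points stays in its own stratum. The resulting error in the velocity is both penalized and kept uniformly small. Together with the absence of glancing, this smallness will bound the whole costate by its pairings with the frame.

**Preliminaries.** Multiply the frame by a smooth compactly supported function equal to $1$ near $z_*([a,b])$. The fields are now bounded and globally Lipschitz, and $k$ may be taken constant. They still span the tangent spaces near the trajectory.

On each $M\times\mathbb R^d$, define $\delta(z,\omega):=d(\omega,\Omega(z))$. Its subgradients are computed in charts and viewed as elements of $T_z\times\mathbb R^d$.

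**LEMMA 7.1.** *For each stratum $M$, either $\Gamma_M$ is empty or $\delta$ is locally Lipschitz on $M\times\mathbb R^d$. In the latter case, every $(\alpha,\beta)\in\partial_C\delta(z,\omega)$ satisfies $|\beta|\le1$ and $|X(z)^T\alpha|\le k$. At points of $\Gamma_M$ we have $\partial_C\delta\subset N^C_{\Gamma_M}$.*

*Proof.* The function $\delta$ is lower semicontinuous, and 1-Lipschitz in $\omega$ where finite. Let $(\alpha,\beta)$ be a proximal subgradient at $(z,\omega)$, and let $\bar\omega\in\Omega(z)$ be nearest to $\omega$. For every $(z_1,\omega_1)\in\Gamma_M$,

$$
\delta(z_1,\omega_1+\omega-\bar\omega)\le|\omega-\bar\omega|=\delta(z,\omega).
$$

Thus $(\alpha,\beta)\in N^P_{\Gamma_M}(z,\bar\omega)$, with $|\beta|\le1$.

By TBS for the original frame, these subgradients are bounded, locally in $z\in M$. By [12, Theorem 1.7.3] and the connectedness of $M$, the function $\delta$ is locally Lipschitz or identically infinite. The remaining assertions follow by taking limits and convex hulls. □

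Let $\Phi(y,\cdot)$ be the time-one flow of $\sum y_iX_i$. By Lemma 6.2 it preserves the strata. The map $\Phi$ is locally Lipschitz, and smooth on each $\mathbb R^L\times M$. For $|y|\le1$ and $v\in T_z$, the variational equations give

$$
|D_z\Phi(y,z)v-v|\le C|y||v|,\qquad|D_y\Phi(y,z)-X(z)|\le C|y|. \tag{7.1}
$$

For fixed $z$ and $v$, they also give $D_z\Phi(y,z)v=v+\sum y_iDX_i(z)v+o(|y|)$. Derivatives in $z$ are taken along the stratum.

These formulas apply almost everywhere along any arc, since its derivative can almost everywhere be computed along the set of times it spends in its current stratum.

On a stratum $M$, put $d_M(z):=\min\{1,d(z,\operatorname{cl}M\setminus M)\}$ and

$$
\rho(z,\tilde z):=|z-\tilde z|+\|\Pi_z-\Pi_{\tilde z}\|+d_H(\Omega(z),\Omega(\tilde z))+\Big|\log\frac{d_M(z)}{d_M(\tilde z)}\Big|.
$$

Here $d_H$ is the Hausdorff distance, and that term is omitted if $\Gamma_M$ is empty. The last term keeps Cauchy sequences away from the frontier of $M$, and all terms are continuous on $M$. Hence $(M,\rho)$ is complete.

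Lemma 7.1 and the chain rule along the flow give $d_H(\Omega(z),\Omega(\Phi(y,z)))\le k|y|$. The map $\Phi(y,\cdot)$ preserves $\operatorname{cl}M\setminus M$ and is bi-Lipschitz with constant $e^{C|y|}$. With (7.1), these facts yield

$$
\rho(z,\Phi(y,z))\le C|y|\qquad(|y|\le1). \tag{7.2}
$$

Since there is no glancing time, the function (2.2) is bounded below on $[a,b]$ by $4c_0$, for some $c_0\in(0,1/2]$. If $\rho(z,z_*(t))\le\epsilon$ and $P\in T_z$, then replacing $(z,P)$ by $(z_*(t),\Pi_{z_*(t)}P)$ changes $P$, $X^TP$ and any finite value of $\mathcal H$ by at most $C\epsilon|P|$. For small $\epsilon$, all such $z,P$ therefore satisfy

$$
3c_0|P|\le|X(z)^TP|+|\mathcal H(z,P)|. \tag{7.3}
$$

Finally, change the time variable to $s=\int_a^t\nu(z_*,u_*)\,dt\in[0,\bar s]$. This change and its inverse are absolutely continuous. Keeping the same letters, we have $z_*'=w_*$, where $\omega_*:=\chi(z_*,u_*)\in\Omega(z_*)$ almost everywhere. By Lemma 7.1, for almost every $s$ the sets $\Omega$ are nonempty throughout the stratum of $z_*(s)$.

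**An auxiliary problem.** Let $\mathcal V$ consist of the quadruples $(z,\sigma,\omega,r)$ such that:

- $z$ is an arc on $[0,\bar s]$, each $z(s)$ lies in the stratum of $z_*(s)$, and $\sup_s\rho(z(s),z_*(s))<\infty$;
- $\sigma\ge0$ is summable, and $\omega=(w,c,\kappa)$ is a measurable selection of $\Omega(z)$ almost everywhere;
- $r\ge0$ is a number, and $z'=\sigma(w+e)$ with $|e|\le r$ almost everywhere.

Where $\sigma=0$, we put $e=0$ and do not distinguish values of $\omega$. Note that $e(s)\in T_{z(s)}$ almost everywhere. The distance between two quadruples is

$$
\sup_s\rho(z,\tilde z)+\|z'-\tilde z'\|_1+\|\sigma-\tilde\sigma\|_1+\|\sigma\omega-\tilde\sigma\tilde\omega\|_1+|r-\tilde r|.
$$

The space $\mathcal V$ is complete, by completeness of $\rho$ and passage to almost everywhere convergent subsequences.

Let $J_*:=J(x_*,u_*)$, and introduce the closed set

$$
\mathcal E:=\{(z_0,z_1,I):(z_0,z_1)\in\hat E,\ \ell(z_0,z_1)+I\le J_*\}.
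$$

For $\epsilon>0$, define on $\mathcal V$

$$
\pi:=\Big(z(0),z(\bar s),\int_0^{\bar s}\sigma c\,ds+\epsilon^2\Big),\qquad
\Theta:=\Big(d(\pi,\mathcal E)^2+\int_0^{\bar s}\sigma|e|^2ds\Big)^{1/2}.
$$

This functional is continuous, because $(\sigma,v)\mapsto|v|^2/\sigma$ is Lipschitz on each cone $|v|\le r\sigma$. Its value at $(z_*,1,\omega_*,c_0)$ is at most $\epsilon^2$.

Ekeland's principle gives a quadruple $(z,\sigma,\omega,r)$, within distance $\epsilon$ of this point, that minimizes $\Theta$ plus $\epsilon$ times the distance to itself. From now on these letters, and $e,\pi,\Theta$, refer to that quadruple. We take $\epsilon\le c_0/2$, so that $c_0/2\le r\le2c_0\le1$.

**LEMMA 7.2.** *For all sufficiently small $\epsilon$, we have $\Theta>0$.*

*Proof.* Suppose that $\Theta=0$ along a sequence $\epsilon\to0$. Then $z=(t,x)$ satisfies $z'=\sigma w$, and $t$ is nondecreasing from $a$ to $b$.

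Where $t'>0$, we have $\omega=\chi(z,u)$ for a measurable $u(s)\in S(z(s))$, so $x'=ft'$ and $\sigma c=\Lambda t'$. Where $t'=0$, either $\sigma=0$ or $\omega=\omega_\infty$, so $x'=0$ and $\sigma c\ge0$. Compose $(x,u)$ with a right inverse of $t(\cdot)$. The change of variables formula shows that the resulting process $(\bar x,\bar u)$ is admissible, with $J(\bar x,\bar u)\le J_*-\epsilon^2$.

As $\epsilon\to0$, we have $\bar x\to x_*$ uniformly. The derivatives $\bar x'$ are equi-integrable by (2.1), and hence converge weakly to $x_*'$. With $\varphi(v):=\sqrt{1+|v|^2}$, we also have

$$
\int_a^b\varphi(\bar x')\,dt=\|z'\|_1\to\|z_*'\|_1=\int_a^b\varphi(x_*')\,dt.
$$

Thus the nonnegative functions $\varphi(\bar x')-\varphi(x_*')-\langle\nabla\varphi(x_*'),\bar x'-x_*'\rangle$ tend to zero in $L^1$. Strict convexity gives $\bar x'\to x_*'$ in measure, and equi-integrability gives convergence in $L^1$. This contradicts local minimality. □

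Let $\bar\pi\in\mathcal E$ be nearest to $\pi$, and set

$$
(n_0,n_1,\lambda):=\frac{\pi-\bar\pi}{\Theta}\in N^P_{\mathcal E}(\bar\pi),\qquad R:=\frac e\Theta,\qquad\zeta:=(R,-\lambda,0)\in\mathbb R^d .
$$

Then $\lambda\ge0$, and

$$
|n_0|^2+|n_1|^2+\lambda^2+\int_0^{\bar s}\sigma|R|^2ds=1. \tag{7.4}
$$

**Variations.** Below, $C$ is independent of $\epsilon$ and of the variation, while the terms $O(\theta)$ and $o(\theta)$ may depend on both.

A *needle* consists of a measurable set $A\subset[0,\bar s]$ and bounded measurable functions $g,\sigma_1,\omega_1,e_1$ on $A$, with

$$
z'+X(z)g=\sigma_1(w_1+e_1),\qquad\omega_1\in\Omega(z),\qquad\inf\sigma_1>0,\qquad\sup|e_1|<r .
$$

Its cost density is

$$
\Delta:=\sigma_1\Big(\frac{|e_1|^2}{2\Theta}+\lambda c_1\Big)-\sigma\Big(\frac{|e|^2}{2\Theta}+\lambda c\Big)+\epsilon\big(|X(z)g|+|\sigma_1-\sigma|+|\sigma_1\omega_1-\sigma\omega|\big).
$$

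Take finitely many needles $(A_j,g_j,\sigma_j,\omega_j,e_j)$ with cost densities $\Delta_j$ and weights $\tau_j\ge0$. Take also $\eta_0\in\mathbb R^L$ and $\xi\in L^\infty([0,\bar s];\mathbb R^d)$. Put

$$
\eta(s):=\eta_0+\sum_j\tau_j\int_{A_j\cap[0,s]}g_j,\qquad Q:=\sum_j\tau_j\int_{A_j}\Delta_j .
$$

**PROPOSITION 7.3.** *For every such choice,*

$$
\begin{aligned}
0\le{}&\langle n_0,X(z(0))\eta(0)\rangle+\langle n_1,X(z(\bar s))\eta(\bar s)\rangle+Q+C\epsilon(\|\eta\|_\infty+\|\xi\|_\infty)\\
&+\int_0^{\bar s}\Big\{\sum_i\eta_i\langle R,DX_i(z)z'\rangle+\sigma\big[|\zeta|\,\delta^\circ(z,\omega;X(z)\eta,\xi)-\langle\zeta,\xi\rangle\big]\Big\}ds.
\end{aligned}\tag{7.5}
$$

*Proof.* For small $\theta>0$, divide $[0,\bar s]$ into intervals of length at most $\theta^2$. Lyapunov's convexity theorem gives disjoint sets $A_j^\theta\subset A_j$ such that, within each interval, the integral of $(1,g_j,\Delta_j)$ over $A_j^\theta$ is $\theta\tau_j$ times its integral over $A_j$. Hence, uniformly in $s$,

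$$
\eta_\theta(s):=\theta\eta_0+\sum_j\int_{A_j^\theta\cap[0,s]}g_j=\theta\eta(s)+O(\theta^2).
$$

Let $\tilde z:=\Phi(\eta_\theta,z)$. We now define $\tilde\sigma$ and $\tilde\omega$, choosing nearest points measurably. The function $\tilde e$ is then determined by $\tilde z'=\tilde\sigma(\tilde w+\tilde e)$.

On $A_j^\theta$, put $\tilde\sigma=\sigma_j$ and let $\tilde\omega\in\Omega(\tilde z)$ be nearest to $\omega_j$. By (7.1) and (7.2), uniformly on this set,

$$
\tilde z'=z'+X(z)g_j+O(\theta),\qquad\tilde\omega=\omega_j+O(\theta),\qquad\tilde e=e_j+O(\theta).
$$

In particular, $|\tilde e|<r$ there for small $\theta$.

Off these sets, put $\tilde\sigma=\sigma$ and let $\tilde\omega\in\Omega(\tilde z)$ be nearest to $\omega+\theta\xi$. Here $\tilde z'=D_z\Phi(\eta_\theta,z)z'$, which vanishes where $\sigma=0$. With $a_\theta:=\|\eta_\theta\|_\infty+\theta\|\xi\|_\infty$, we obtain

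$$
|\tilde z'-z'|\le C\sigma a_\theta,\qquad|\tilde\omega-\omega|+|\tilde e-e|\le Ca_\theta. \tag{7.6}
$$

Taking $\tilde r=r+Ca_\theta$ gives an element of $\mathcal V$. Apart from the integrals over the $A_j^\theta$, its distance to the Ekeland point is at most a constant times $a_\theta$.

In the Ekeland inequality, use

$$
\tilde\Theta-\Theta\le\frac{\tilde\Theta^2-\Theta^2}{2\Theta},\qquad d(\tilde\pi,\mathcal E)\le|\tilde\pi-\bar\pi|,\qquad\tilde\pi-\pi=O(\theta).
$$

The endpoints contribute $\theta$ times the first two terms of (7.5), up to $o(\theta)$. The sets $A_j^\theta$, including their share of the distance, contribute $\theta Q+o(\theta)$. Elsewhere the integrand changes by

$$
\begin{aligned}
&\frac{\sigma(|\tilde e|^2-|e|^2)}{2\Theta}+\lambda\sigma(\tilde c-c)
=\langle R,\tilde z'-z'\rangle-\sigma\langle\zeta,\tilde\omega-\omega\rangle+\sigma O(\theta^2)\\
&\qquad\le\langle R,D_z\Phi(\eta_\theta,z)z'-z'\rangle+\sigma\big[|\zeta|\,\delta(\tilde z,\omega+\theta\xi)-\theta\langle\zeta,\xi\rangle\big]+\sigma O(\theta^2).
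\end{aligned}
$$

The last expression is defined almost everywhere on $[0,\bar s]$ and is of size $\sigma O(\theta)$. Integrating it over the $A_j^\theta$ as well changes the total by $o(\theta)$. After division by $\theta$, its pointwise upper limit is at most the integrand in (7.5). Fatou's lemma completes the proof. □

**Approximate multipliers.** The triples $(\eta,\xi,Q)$ form a convex cone, since lists of needles can be merged.

The integral involving $\delta^\circ$ in (7.5) is a maximum over measurable selections

$$
(\alpha(s),\beta(s))\in|\zeta(s)|\,\partial_C\delta(z(s),\omega(s)). \tag{7.7}
$$

By Lemma 7.1, the corresponding pairs $(X(z)^T\alpha,\beta)$ form a convex weak* compact subset of $L^\infty$. Similarly, $C\epsilon\|\eta\|_\infty$ is the maximum of $\int\langle\eta,d\mu\rangle$ over vector measures with $\|\mu\|\le C\epsilon$.

The resulting expression is convex in $(\eta,\xi,Q)$, and affine and weak* continuous in the maximizing variables. By Fan's minimax theorem [18], a single choice of $(\alpha,\beta,\mu)$ makes it nonnegative for all variations. Taking $\eta=0$ and $Q=0$ gives

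$$
\int_0^{\bar s}\sigma|\beta-\zeta|\,ds\le C\epsilon. \tag{7.8}
$$

Define

$$
\gamma_i:=\langle R,DX_i(z)z'\rangle+\sigma\langle\alpha,X_i(z)\rangle,\qquad
q_\epsilon(s):=X(z(0))^Tn_0+\int_0^s\gamma+\mu([0,s]).
$$

Constant functions $\eta$ give $q_\epsilon(\bar s)=-X(z(\bar s))^Tn_1$. A single needle, with $\eta_0=0$ and $\xi=0$, then gives, by Fubini's theorem,

$$
\int_A(\Delta-\langle q_\epsilon,g\rangle)\,ds\ge0 .
$$

It follows that, for almost every $s$, we have $\langle q_\epsilon(s),g\rangle\le\Delta$ for all $(g,\sigma_1,\omega_1,e_1)$ satisfying the needle equation with $\sigma_1>0$, $\omega_1\in\Omega(z(s))$ and $|e_1|<r$. Otherwise a measurable selection of violations, restricted to a suitable set of positive measure, would be a needle contradicting the integral inequality.

Since $X(z(s))$ maps onto $T_{z(s)}$, the needle equation can be solved for $g$ whenever $e_1\in T_{z(s)}$. Also, $\Delta$ depends on $g$ only through $X(z)g$. Hence $q_\epsilon(s)$ annihilates the kernel of $X(z(s))$, and

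$$
q_\epsilon(s)=X(z(s))^TP_\epsilon(s)\quad\text{for a unique }P_\epsilon(s)\in T_{z(s)} .
$$

Put $\Psi(\omega_1,e_1):=\langle P_\epsilon,w_1+e_1\rangle-\lambda c_1-|e_1|^2/(2\Theta)$. The pointwise inequality now reads

$$
\sigma_1\Psi(\omega_1,e_1)-\sigma\Psi(\omega,e)\le\epsilon\big(|\sigma_1(w_1+e_1)-z'|+|\sigma_1-\sigma|+|\sigma_1\omega_1-\sigma\omega|\big).
$$

By continuity it holds for all $\sigma_1\ge0$, $\omega_1\in\Omega(z)$ and $e_1\in T_z$ with $|e_1|\le r$.

Fix such a time with $\sigma>0$. First take $e_1=0$ and let $\sigma_1\to\infty$; then take $\sigma_1=0$. We find

$$
\langle P_\epsilon,w_1\rangle-\lambda c_1\le5\epsilon\quad\forall\omega_1\in\Omega(z),\qquad
\langle P_\epsilon,w+e\rangle-\lambda c\ge-5\epsilon. \tag{7.9}
$$

Next vary $e_1$ alone. Moving it from $e$ towards $0$, or in any tangent direction when $|e|<r$, gives

$$
|R|\le|P_\epsilon|+\epsilon,\qquad\text{and}\qquad|P_\epsilon-R|\le\epsilon\ \text{ if }|e|<r. \tag{7.10}
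$$

**A uniform bound.** Where $\sigma>0$, (7.9) implies

$$
|\mathcal H(z,P_\epsilon)|\le r|P_\epsilon|+\lambda+5\epsilon .
$$

Since $r\le2c_0$, inequalities (7.3) and (7.10) give

$$
|P_\epsilon|+|R|\le C(|q_\epsilon|+\lambda+\epsilon)\quad\text{a.e. on }\{\sigma>0\}. \tag{7.11}
$$

We have $|z'|\le2\sigma$ and $|X(z)^T\alpha|\le k|\zeta|$. Consequently, almost everywhere on $[0,\bar s]$,

$$
|\gamma|\le C\sigma(|q_\epsilon|+\lambda+\epsilon). \tag{7.12}
$$

Gronwall's lemma and (7.4) now bound $q_\epsilon$ uniformly. Thus $|\gamma|\le C\sigma$, and $P_\epsilon,R$ are uniformly bounded on $\{\sigma>0\}$.

**Passage to the limit.** As $\epsilon\to0$, we have $\sigma\to1$ in $L^1$, so the functions $\gamma$ are equi-integrable. Choose a sequence along which $\gamma$ converges weakly in $L^1$, the vectors $(n_0,n_1,\lambda)$ converge to $(\bar n_0,\bar n_1,\lambda_0)$, and, almost everywhere,

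$$
\sigma\to1,\qquad\omega\to\omega_*,\qquad z'\to z_*',\qquad e\to0,\qquad\beta-\zeta\to0 .
$$

The last convergence uses (7.8). Then $q_\epsilon$ converges uniformly to an arc $q$, whose derivative is the weak limit of $\gamma$. It satisfies

$$
q(0)=X(z_*(0))^T\bar n_0,\qquad q(\bar s)=-X(z_*(\bar s))^T\bar n_1,\qquad|q'|\le C(|q|+\lambda_0). \tag{7.13}
$$

For almost every $s$, the vectors $P_\epsilon(s)$ are eventually bounded by $C$. Each cluster point lies in $T_{z_*(s)}$ and solves $X(z_*(s))^TP=q(s)$. This equation has at most one tangent solution $P(s)$, so $P_\epsilon(s)\to P(s)$. By (7.10), also $R(s)\to P(s)$.

For any remaining $s$, take good times $s_j\to s$ with $P(s_j)$ convergent, and project the limit onto $T_{z_*(s)}$. Continuity of $X$ and $q$ shows that the projection solves the same equation at $s$. Thus $P$ is defined and bounded everywhere, and $X(z_*)^TP=q$. This is the junction condition.

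*Transversality.* Each $n_0$ is a bounded multiple of the difference of two points of $M_a$ that converge to $z_*(0)$. Hence $\bar n_0$ is tangent to $M_a$, and $\bar n_0=P(0)$. In the same way, $\bar n_1=-P(\bar s)$.

The vector $(\bar n_0,\bar n_1,\lambda_0)$ is a limiting normal to $\mathcal E$ at the endpoints and integral cost of the optimal process. Up to a reflection, $\mathcal E$ is the epigraph of the sum of $\ell$ and the indicator of $\hat E$. Since $\ell$ is locally Lipschitz, the sum rule gives the transversality condition.

*Nontriviality.* Suppose that $\lambda_0=0$ and $P(s)=0$ for some $s$. By (7.13), $q\equiv0$, and so $\bar n_0=\bar n_1=0$. By (7.11), $\int\sigma|R|^2\to0$. This contradicts (7.4).

*The Weierstrass condition.* Since $\Omega(z(s))\to\Omega(z_*(s))$, the limit of (7.9) is

$$
\langle P,w_1\rangle-\lambda_0c_1\le0=\langle P,w_*\rangle-\lambda_0c_*\qquad\forall\omega_1\in\Omega(z_*).
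$$

Take $\omega_1=\chi(z_*,u)$, clear the positive denominators, and write $P=(-h,p)$.

*The Euler inclusion.* Let $\zeta_*:=(P,-\lambda_0,0)$. For fixed $s$, all the points $z(s)$ lie in the stratum of $z_*(s)$. There $DX_i$ is continuous and $\partial_C\delta$ is upper semicontinuous. By (7.7), for almost every $s$ the vectors $\gamma(s)$ therefore approach the compact convex set

$$
\Big\{\big(\langle P,DX_i(z_*)z_*'\rangle+\langle\alpha,X_i(z_*)\rangle\big)_{i}:\ (\alpha,\zeta_*)\in|\zeta_*|\,\partial_C\delta(z_*,\omega_*)\Big\}.
$$

By Mazur's lemma, $q'(s)$ belongs to this set almost everywhere.

On the times spent in a stratum $M$, differentiation of $q_i=\langle P,X_i(z_*)\rangle$ gives

$$
q_i'=\langle P,DX_i(z_*)z_*'\rangle+\langle P',X_i(z_*)\rangle .
$$

Thus $\Pi_{z_*}P'$ is one of the vectors $\alpha$ above. Vectors normal to $M\times\mathbb R^d$ belong to the convex cone $N^C_{\Gamma_M}$, so Lemma 7.1 yields

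$$
(P',\zeta_*)\in N^C_{\Gamma_M}(z_*,\omega_*).
$$

Near $(z_*,\omega_*)$, the set $\Gamma_M$ is the image of $S_M$ under the $C^1$ embedding $(z,u)\mapsto(z,\chi(z,u))$. The transpose of its derivative maps $N^C_{\Gamma_M}$ into $N^C_{S_M}$. Hence

$$
\Big(\frac{dP}{ds},0\Big)+\nabla_{z,u}\Big\{\frac{-h+\langle p,f\rangle-\lambda_0\Lambda}{\nu}\Big\}(z_*,u_*)\in N^C_{S_M}(z_*,u_*).
$$

The numerator vanishes at $(z_*,u_*)$, so the derivative of $\nu$ does not contribute. Multiplication by $\nu=ds/dt$ gives the Euler inclusion in the original time variable.

If $\lambda_0>0$, we divide $(\lambda_0,P)$ by $\lambda_0$. This completes the proof. □
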